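\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\top}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{On the limit distribution of binary quantile regression with fixed effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

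\begin{abstract}
Fixed effects estimators in long panels are well understood when the objective function is smooth, and by now also when it has a kink, as in quantile regression with a continuous response. With a binary response, quantile regression becomes maximum score estimation and the objective function has jumps. We derive the distribution theory for this case. After subtracting an explicit bias of order $T^{-2/3}$, the slope estimator converges at rate $(nT)^{1/3}$ to a symmetric limit, provided that $n\le T^{2-\kappa}$ for some $\kappa>0$. The condition for a centered limit is therefore $n/T\to0$, exactly as in smooth models. Unlike in those models, the incidental parameters change the noise in the limit even when $n/T\to0$, and we prove that they always reduce it. The fixed effects estimator can thus be strictly more precise than the infeasible estimator that knows every individual effect. We also give a bias correction and confidence intervals that are valid in the whole range of $n$ and require no density estimation.
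\end{abstract}

\section{Introduction}

In most nonlinear panel models the individual effects have to be estimated together with the common parameters, which leads to the incidental parameter problem of Neyman and Scott (1948). For smooth objective functions its consequences are well known (Hahn and Newey, 2004). With $n$ individuals and $T$ periods, the fixed effects (FE) estimator has a centered limit if $n/T\to0$. Moreover, the estimation errors in the effects only shift this limit. Its dispersion is the same as if each effect had been profiled out in the population.

Whether these conclusions depend on smoothness has been a central question for panel quantile regression (QR). Kato, Galvao and Montes-Rojas (2012) needed $n^2/T\to0$, up to logarithms. Galvao, Gu and Volgushev (2020) showed that $n(\log T)^2/T\to0$ is enough, by bounding the means of the individual remainder terms separately from their fluctuations. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) have since found the bias, of order $T^{-1}$, and a normal limit for $n=o(T^3)$. A kink in the objective function therefore changes nothing.

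All of this work concerns continuous responses. When the response is binary, QR is the maximum score method of Manski (1975, 1985); see also Kordas (2006). It allows heteroskedasticity of unknown form and slopes that vary across quantiles, which logit and probit models do not. Its objective function is discontinuous and non-convex, and already in a cross section the estimator has a cube-root rate and no Bahadur representation (Kim and Pollard, 1990). Each individual effect now carries an error of order $T^{-1/3}$, and none of the arguments used for continuous responses is available. This is the case in which a lack of smoothness should matter most. How fast may $n$ grow, and what do the incidental parameters do to the limit?

We answer both questions. Our main result is that
\begin{equation}\label{intro}
(nT)^{1/3}\big(\widehat\beta-\beta_0-T^{-2/3}B_n\big)\dto\argmax_z\big\{\mathbb G(z)-\tfrac12z\tr\Gamma z\big\}
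\end{equation}
whenever $n\to\infty$ and $n\le T^{2-\kappa}$ for some $\kappa>0$. Here $B_n$ is explicit and $\mathbb G$ is a Gaussian process with stationary increments. The standardized bias is $(n/T)^{1/3}B_n$, so the classical condition $n/T\to0$ survives even a jump in the objective function.

The second classical conclusion fails. However slowly $n$ grows, $\mathbb G$ is not the Kim--Pollard process obtained by profiling in the population. Its covariance is a functional of a three-dimensional Bessel process, and its increments have strictly \emph{smaller} variance. With a single centered regressor, estimating the $n$ effects is strictly better than knowing them.

The proof retains from Galvao, Gu and Volgushev (2020) the separation of means from fluctuations, and applies it to the profiled objective functions. Like Chiang and Wu (2026), we use that profiling produces a function of ranks, and we condition on the residuals to make the regressors independent. The main steps are different, because the profiled objective is here the maximum of a random walk whose steps are reordered as the slope varies. We need the derivative of its mean, and the law of its increments on a scale far below that of the error in the individual effect. The latter uses the behavior of Brownian motion near its maximum, as Asmussen, Glynn and Pitman (1995) did for discretization errors.

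We are not aware of an earlier limit distribution for a cube-root estimator with a growing number of jointly estimated incidental parameters. Mukherjee, Banerjee and Ritov (2021) give rates for maximum score estimation in growing dimension. Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019) study averages of separate cube-root estimators, the analogue of minimum distance estimation. Such averages converge faster than \eqref{intro}, but the maximum score result of Shi, Lu and Song requires $n=o(T^{1/6})$. The fixed-$T$ estimator of Manski (1987) needs errors with the same conditional distribution in every period, which rules out heteroskedasticity in the current regressors.

Section~\ref{sec:model} introduces the model and the estimators, and Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} evaluates the bias in two examples and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

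\section{The model and estimators}\label{sec:model}

\subsection{The model}

For $i=1,\dots,n$ and $t=1,\dots,T$ we observe regressors $V_{it}\in\R$ and $X_{it}\in\R^p$ and the response $Y_{it}=\one\{Y^*_{it}\ge0\}$. Fix $\tau\in(0,1)$. The conditional $\tau$-quantile of the latent variable $Y^*_{it}$ given $(V_{it},X_{it})$ is
\[
V_{it}+\alpha_{i0}+X_{it}\tr\beta_0 .
\]
The unit coefficient on $V_{it}$ is the usual scale normalization, and the effects $\alpha_{i0}$ are unrestricted. Write
\[
Z_{it}=(1,X_{it}\tr)\tr,\qquad U_{it}=-(V_{it}+\alpha_{i0}+X_{it}\tr\beta_0),\qquad S_{it}=Y_{it}-(1-\tau).
\]
The only implication of the model that we use is the sign restriction
\begin{equation}\label{sign}
U_{it}\,\E[S_{it}\mid U_{it},X_{it}]\le0 .
\end{equation}

\subsection{The estimators}

With the check function $\rho_\tau(u)=u(\tau-\one\{u\le0\})$, the FE estimator is any measurable choice of
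\[
(\widehat\alpha,\widehat\beta)\in\argmin_{(\alpha,\beta)\in\R^n\times\R^p}\ \sum_{i=1}^n\sum_{t=1}^T\rho_\tau\big(Y_{it}-\one\{V_{it}+\alpha_i+X_{it}\tr\beta\ge0\}\big).
\]
Since $\rho_\tau(Y_{it}-I)=\tau Y_{it}-S_{it}I$ for $I\in\{0,1\}$, the error $\widehat\beta-\beta_0$ maximizes $\sum_i\Pi_i(b)$, where
\[
\Pi_i(b)=\max_{a\in\R}L_i(a,b),\qquad L_i(a,b)=\sum_{t=1}^TS_{it}\one\{U_{it}\le a+X_{it}\tr b\}.
\]

We also consider a corrected estimator in the spirit of Dhaene and Jochmans (2015). Let $\widehat\beta_{T_0}$ be the FE estimator computed from the first $T_0=\lceil T/\log T\rceil$ periods, and put
\begin{equation}\label{corr}
\widetilde\beta=\frac{T^{2/3}\widehat\beta-T_0^{2/3}\widehat\beta_{T_0}}{T^{2/3}-T_0^{2/3}} .
\end{equation}

\section{Asymptotic theory}\label{sec:theory}

\subsection{Basic assumptions}

The constants in the following conditions do not depend on $i$. Primes denote derivatives in $u$.

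\begin{itemize}
\item[(A0)] The observations are independent across $i$, and i.i.d.\ across $t$ for each $i$. Restriction \eqref{sign} holds.
\item[(A1)] $\|Z_{it}\|\le M$ almost surely.
\item[(A2)] On an interval $[-u_0,u_0]$, the law of $U_{i1}$ given $X_{i1}=x$ has a density $f_i(u|x)$. On this interval $f_i$ and
\[
h_i(u|x):=\E[S_{i1}\mid U_{i1}=u,X_{i1}=x]\,f_i(u|x)
\]
are three times continuously differentiable in $u$. Both functions and these derivatives are bounded uniformly in $x$ and $i$.
\item[(A3)] The eigenvalues of $\E[f_i(0|X_{i1})Z_{i1}Z_{i1}\tr]$ and of $-\E[h_i'(0|X_{i1})Z_{i1}Z_{i1}\tr]$ are bounded below by a positive constant.
\end{itemize}

The sampling scheme in (A0) and the bound in (A1) are those of the independent case in Galvao, Gu and Volgushev (2020). The distributions may differ across individuals. Conditions (A2) and (A3) are smoothness and rank conditions of the kind usual for maximum score estimation, and concern only a neighborhood of the threshold. By \eqref{sign} and continuity, $h_i(0|x)=0$. No compact parameter space is needed.

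\subsection{The limit distribution}

We first define the curvature and the bias. With $f_i,h_i$ and their derivatives evaluated at $(0|X_{i1})$, let
\begin{gather*}
\bar f_i=\E f_i,\qquad v_i=\tau(1-\tau)\bar f_i,\qquad \gamma_i=-\E h_i',\qquad g_i=-\E[h_i'X_{i1}]/\gamma_i,\\
\Gamma_i=-\E[h_i'(X_{i1}-g_i)(X_{i1}-g_i)\tr],\qquad \bar\Gamma_n=\frac1n\sum_{i=1}^n\Gamma_i .
\end{gather*}
Let $W$ be a two-sided standard Brownian motion and $\cC(t)=W(t)-t^2$. The maximizer $\hat t$ of $\cC$ has Chernoff's distribution, and $c_*:=\E\,\cC(\hat t)\approx0.79$ (Janson, Louchard and Martin-L\"of, 2010). Define
\begin{equation}\label{bias}
\mu_i=\frac{c_*}{3}\Big(\frac{2v_i^2}{\gamma_i}\Big)^{1/3}\E\Big[(X_{i1}-g_i)\Big(\frac{2f_i'}{\bar f_i}+\frac{h_i''}{\gamma_i}\Big)\Big],\qquad B_n=\bar\Gamma_n^{-1}\frac1n\sum_{i=1}^n\mu_i .
\end{equation}

Next we define the noise. Let $(R(s))_{s\ge0}$ and $(R(-s))_{s\ge0}$ be independent three-dimensional Bessel processes started at zero. For a probability measure $H$ on $\R$ with bounded support, let $\zeta_H$ be a continuous centered stationary Gaussian process, independent of $R$, with
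\begin{equation}\label{zeta}
\operatorname{Cov}(\zeta_H(s),\zeta_H(0))=\frac12\iint\big(|s+y-y'|-|s|\big)H(dy)H(dy').
\end{equation}
This is a covariance function, since it equals $\int\operatorname{Cov}(\one\{y+s\ge\xi\},\one\{y\ge\xi\})\,d\xi$ for $y\sim H$. Put
\begin{equation}\label{Sigma}
\cD_H(s)=\zeta_H(s)-\int R(s+y)H(dy),\qquad \Sigma(H)=\E\Big[\Big(\sup_{s\in\R}\cD_H(s)\Big)^2\Big].
\end{equation}
By stationarity and Brownian scaling, $\Sigma(H)$ is unchanged when $H$ is translated or reflected, and is multiplied by $c$ when $H$ is dilated by $c>0$.

Finally, let $G_i(dx)=f_i(0|x)\P(X_{i1}\in dx)/\bar f_i$ be the law of the regressors at the threshold. For $z\in\R^p$, let $G_i^z$ be the law of $x\tr z$ under $G_i$.

\begin{itemize}
\item[(F)] The limits $\Gamma=\lim_n\bar\Gamma_n$ and $\sigma^2(z)=\lim_nn^{-1}\sum_{i=1}^nv_i\Sigma(G_i^z)$, $z\in\R^p$, exist.
\end{itemize}

Condition (F) only serves to name the limit, and it always holds along subsequences. Let $\mathbb G$ be the continuous centered Gaussian process on $\R^p$ with $\mathbb G(0)=0$ and $\E(\mathbb G(z)-\mathbb G(z'))^2=\sigma^2(z-z')$, whose existence is part of the next theorem. Set
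\[
\cZ=\argmax_{z\in\R^p}\big\{\mathbb G(z)-\tfrac12z\tr\Gamma z\big\}.
\]

\begin{theorem}\label{th1}
Assume (A0)--(A3), fix $\kappa>0$ and let $n,T\to\infty$.
\begin{enumerate}
\item[(i)] Without any restriction on the growth of $n$,
\[
\widehat\beta-\beta_0=T^{-2/3}B_n+O_P\big((nT)^{-1/3}+T^{-1+\kappa}\big).
\]
\item[(ii)] If (F) holds and $n\le T^{2-\kappa}$, then
\[
(nT)^{1/3}\big(\widehat\beta-\beta_0-T^{-2/3}B_n\big)\dto\cZ .
\]
The maximizer $\cZ$ is almost surely unique, is symmetric about zero, and has a density.
\end{enumerate}
\end{theorem}

In particular, $(nT)^{1/3}(\widehat\beta-\beta_0)\dto\cZ$ if $n/T\to0$, with no logarithmic factor. When $\|B_n\|$ is bounded away from zero, as in the second example of Section~\ref{sec:ex}, this condition is also necessary. The bias and the dispersion are both larger than for a continuous response, but they balance at the same panel dimensions.

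\begin{remark}[Intuition for the bias]
By fitting its own intercept, individual $i$ raises the objective function above its value at the best population intercept. The expected gain is about $c_*(2Tv^2/\gamma)^{1/3}$, where the local variance $v$ and the curvature $\gamma$ depend on the trial slope. The gradient of this gain is $T^{1/3}\mu_i$. The estimator is thus pulled toward slopes at which overfitting is easiest. A strong approximation alone cannot prove this. Its error is logarithmic in $T$, while for $n=T$ the mean must be known up to $o(T^{-1/3})$. We reduce a change of slope to a change in one scalar parameter, show that the gain is analytic in that parameter, and deduce that the approximation may be differentiated.
\end{remark}

\begin{remark}[Intuition for the noise]
A change of slope of size $\delta=(nT)^{-1/3}$ mainly involves observations within distance of order $\delta$ from the \emph{fitted} threshold. That threshold lies at the much larger distance $T^{-1/3}$ from the true one, and it was selected as the maximum of a random walk. The responses near it are therefore atypical, and their partial sums look like $-R$ rather than Brownian motion. Changing the slope displaces each of these observations by a random amount. The average effect of the displacements is the convolution in \eqref{Sigma}, the deviation from the average is $\zeta_H$, and the supremum refits the intercept.
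\end{remark}

\subsection{Comparison with known effects}

Suppose that the intercept of individual $i$ followed a deterministic path $a=-c\tr b$. The variance of $L_i(-\delta c\tr z,\delta z)-L_i(0,0)$ would then be asymptotic to $T\delta v_i\int|(x-c)\tr z|\,G_i(dx)$. Known effects correspond to $c=0$, and profiling in the population to $c=g_i$. The next result shows that estimating the effect produces less noise than any such path.

\begin{theorem}\label{th2}
For probability measures $H,H'$ with bounded support, $\Sigma(H)$ is finite and
\begin{equation}\label{lip}
|\Sigma(H)-\Sigma(H')|\le\sup_s\Big|\int|s+y|\,(H-H')(dy)\Big| .
\end{equation}
If $H$ is not a point mass, then
\[
0<\Sigma(H)<\min_{c\in\R}\int|y-c|\,H(dy).
\]
\end{theorem}

To see what this means, let $p=1$ and let $(U_{it},X_{it},Y_{it})$ have the same law for all $i$, so that the index $i$ can be dropped. Suppose that the regressor is centered, $g=0$, and that $n/T\to0$. Let $\widehat\beta^{\rm inf}$ be the infeasible maximum score estimator that uses the true $\alpha_{i0}$. Theorem~\ref{th1} and the result of Kim and Pollard (1990) give, respectively,
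\begin{align*}
(nT)^{1/3}(\widehat\beta-\beta_0)&\dto\big(4v\,\Sigma(G)/\Gamma^2\big)^{1/3}\,\hat t,\\
(nT)^{1/3}(\widehat\beta^{\rm inf}-\beta_0)&\dto\Big(4v\int|x|\,G(dx)/\Gamma^2\Big)^{1/3}\,\hat t .
\end{align*}
By Theorem~\ref{th2} the first scale is strictly smaller. In the corresponding smooth model, and in QR with a continuous response, the two limits coincide. No efficiency bound is violated, because the maximum score estimator is not efficient to begin with (Horowitz, 1992).

\subsection{Bias correction and inference}

Neither $B_n$ nor $\Sigma$ has to be estimated. The estimator \eqref{corr} removes the bias without changing the limit. The symmetry of $\cZ$ then permits the convex hull intervals of Kuchibhotla, Balakrishnan and Wasserman (2024).

\begin{corollary}\label{cor}
Assume (A0)--(A3), $n\to\infty$ and $n\le T^{2-\kappa}$ for some $\kappa>0$.
\begin{enumerate}
\item[(i)] Under (F), $(nT)^{1/3}(\widetilde\beta-\beta_0)\dto\cZ$.
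\item[(ii)] Divide the individuals, without using the data, into a fixed number $J$ of groups whose sizes tend to infinity. Let $\widetilde\beta^{(j)}$ be \eqref{corr} computed from group $j$. For every $c\ne0$,
\[
\P\Big(\min_jc\tr\widetilde\beta^{(j)}\le c\tr\beta_0\le\max_jc\tr\widetilde\beta^{(j)}\Big)\to1-2^{1-J}.
\]
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:ex}

We evaluate \eqref{bias} in binary versions of the two types of design simulated by Galvao, Gu and Volgushev (2020).

\subsection{Location shift}

Let $Y^*_{it}=-U_{it}+e_{it}$, where $e_{it}$ is independent of the regressors and has distribution function $F_i$ with $F_i(0)=\tau$. Then $h_i(u|x)=(\tau-F_i(u))f_i(u|x)$. Hence $g_i=\E[f_iX_{i1}]/\bar f_i$, and $2f_i'/\bar f_i+h_i''/\gamma_i$ is a constant multiple of $f_i$. It follows that $B_n=0$. In this model the uncorrected estimator has a centered limit for all $n\le T^{2-\kappa}$.

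\subsection{Location-scale shift}

Let $Y^*_{it}=-U_{it}+(1+\lambda X_{it})e_{it}$ with $|\lambda|<1$. Let $X_{it}$, $U_{it}$ and $e_{it}$ be independent, with $X_{it}=\pm1$ equally likely, $U_{it}$ having density $f$, and $e_{it}\sim F$ with $F(0)=\tau$. Then $g=-\lambda$, $\Gamma=f(0)F'(0)$, $\gamma=\Gamma/(1-\lambda^2)$ and
\[
B_n=\frac{c_*\lambda}{3\Gamma}\Big(\frac{2v^2}{\gamma}\Big)^{1/3}\Big\{\frac{F''(0)}{F'(0)}+\frac{2f'(0)}{f(0)}\Big\}.
\]
For normal errors, $\lambda>0$ and $f'(0)=0$, the bias is positive below the median and negative above it. The simulations of Galvao, Gu and Volgushev (2020) show the same pattern for a continuous response.

\section{Conclusion}\label{sec:conc}

The condition $n/T\to0$ does not depend on smoothness of the objective function, or even on its continuity. It is also the condition for a centered limit in binary QR with fixed effects, and a simple correction extends inference almost to $n=T^2$. What a discontinuity changes is the role of the incidental parameters. They enter the limit law at first order, and they reduce its noise.

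We have assumed independence over time and one effect per individual. Serial dependence and time effects remain open. So does the limit law when $n$ is of order $T^2$ or larger, where a relevant change of slope moves only a bounded number of observations past each fitted threshold.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Asmussen, S., P. Glynn and J. Pitman (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5.
\item Banerjee, M., C. Durot and B. Sen (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47.
\item Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
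\item Cattaneo, M., G. Cox, M. Jansson and K. Nagasawa (2025). Continuity of the distribution function of the argmax of a Gaussian process. Preprint.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. Preprint.
\item Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28.
\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82.
\item Dvoretzky, A. and P. Erd\H{o}s (1951). Some problems on random walk in space. \emph{Proc. Second Berkeley Symp.}
\item Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{J. Econometrics} 218. arXiv:1807.11863.
\item Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.
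\item Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60.
\item Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21.
\item Janson, S., G. Louchard and A. Martin-L\"of (2010). The maximum of Brownian motion with parabolic drift. \emph{Electron. J. Probab.} 15.
\item Kato, K., A. F. Galvao and G. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{J. Econometrics} 170.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.
\item Koml\'os, J., P. Major and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
\item Kordas, G. (2006). Smoothed binary regression quantiles. \emph{J. Appl. Econometrics} 21.
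\item Kuchibhotla, A. K., S. Balakrishnan and L. Wasserman (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.
\item Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{J. Econometrics} 3.
\item Manski, C. F. (1985). Semiparametric analysis of discrete response. \emph{J. Econometrics} 27.
\item Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55.
\item Mukherjee, D., M. Banerjee and Y. Ritov (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Ann. Statist.} 49.
\item Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\item Shi, C., W. Lu and R. Song (2018). A massive data framework for M-estimators with cubic-rate. \emph{J. Amer. Statist. Assoc.} 113.
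\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer. Cited as VW.
\end{list}}

\appendix

\section{Appendix}

\subsection{Technical results used in the proofs}

Throughout, $r=T^{-1/3}$, $w=r\log T$, $T$ is sufficiently large, and $K$ is an arbitrary fixed constant. Constants $c,C$ may depend on $\tau$, $p$, the constants in (A1)--(A3), and on $K$, $q$, $\kappa$, $z$ where these appear. They never depend on $i$, $n$ or $T$. We write $\|\cdot\|_q$ for the $L^q$ norm, and drop $i$ when a single individual is considered. The lemmas of this subsection are proved in Appendix~\ref{app:B}.

For $\theta=(a,b\tr)\tr$ let $\bar L(\theta)=\E[S\one\{U\le Z\tr\theta\}]$. By \eqref{sign}, $\bar L$ is nonincreasing along rays from the origin. A Taylor expansion at zero and (A3) thus give, for some $c_0>0$ and all $\theta$,
\begin{equation}\label{growth}
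c_0\min(1,\|\theta\|^2)\le\bar L(0)-\bar L(\theta)\le C\|\theta\|^2 .
\end{equation}
By the implicit function theorem, on a fixed neighborhood of zero there is a $C^3$ function $a(b)$ with $a(0)=0$, $\nabla a(0)=-g$ and $\E h(a(b)+X\tr b|X)=0$. Put $U^b=U-X\tr b-a(b)$ and
\[
f_b(u)=\E f(u+a(b)+X\tr b|X),\qquad h_b(u)=\E h(u+a(b)+X\tr b|X).
\]
Near the origin these functions have bounded derivatives up to order three in $(u,b)$. There $f_b$ is the density of $U^b$, $h_b(u)=\E[S|U^b=u]f_b(u)$, and $h_b(0)=0$. We have
\begin{equation}\label{split}
\Pi(b)=L(a(b),b)+\max_u\Lambda_b(u),\qquad \Lambda_b(u)=\sum_tS_t\big(\one\{U_t^b\le u\}-\one\{U_t^b\le0\}\big).
\end{equation}

\begin{lemma}\label{loc}
Assume (A0)--(A3).
\begin{enumerate}
\item[(i)] $\widehat\beta-\beta_0=O_P(r)$. The maximizers of $L_i(\cdot,b)$, $\|b\|\le Kr$, are $O_P(r)$, with tail bounds that do not depend on $i$.
\item[(ii)] For each $i$ and $q$ there is an event $\Omega$ with $\P(\Omega^c)\le CT^{-q}$ on which the following holds. For all $\theta,\theta'$ and $y\in\{0,1\}$, the number of $t$ with $Y_t=y$ and $Z_t\tr\theta<U_t\le Z_t\tr\theta'$ differs from its mean $T\pi$ by at most $C(\sqrt{T\pi\log T}+\log T)$. Moreover, for $\|b\|,\|b'\|\le Kr$, all maximizers of $L(\cdot,b)$ are bounded in absolute value by $Cr(\log T)^{1/3}$, and
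\[
|\Pi(b)-\Pi(b')|\le C(T\|b-b'\|+\log T).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{kmt}
Let $(\xi_t,S_t)$, $t\le T$, be i.i.d.\ with $S_t\in\{\tau-1,\tau\}$. Suppose that on $[-w,w]$ the density $f$ of $\xi_t$ and the function $h(u)=\E[S_t|\xi_t=u]f(u)$ are bounded by $C$ together with two derivatives. Suppose also that $h(0)=0$, $v:=\tau(1-\tau)f(0)\ge c$ and $\gamma:=-h'(0)\ge c$. Put
\[
\ell=(2Tv^2/\gamma)^{1/3},\qquad \Lambda(u)=\sum_tS_t\big(\one\{\xi_t\le u\}-\one\{\xi_t\le0\}\big).
\]
There is a deterministic increasing bijection $\phi$ of $\R$ with $\phi(0)=0$, $\phi'(0)=Tv/\ell^2$ and $\sup|\phi'/\phi'(0)-1|\le Cw$ with the following property. From the sample and an independent randomization one can construct $W$ so that, for each $q$, with probability at least $1-CT^{-q}$,
\[
\sup_{|u|\le w}|\Lambda(u)-\ell\,\cC(\phi(u))|\le C\log^3T .
\]
Furthermore, $\|\max_{|u|\le w}\Lambda(u)-\ell\,\cC(\hat t)\|_2\le C\log^3T$.
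\end{lemma}

The next two lemmas describe $\cR(s):=\cC(\hat t)-\cC(\hat t+s)$.

\begin{lemma}\label{bes}
(i) $\P(|\hat t|>x)\le Ce^{-cx^3}$. (ii) For each $q$ and $0<\epsilon\le K$, $\|\sup_{|s|\le\epsilon}\cR(s)\|_q\le C\sqrt\epsilon$. (iii) The total variation distance between the laws of $\cR$ and $R$, both restricted to $[-\eta,\eta]$, tends to zero as $\eta\to0$.
\end{lemma}

\begin{lemma}\label{zoom}
Let $\epsilon\to0$ along a sequence, and let $H_\epsilon\to H$ weakly, with supports in a fixed bounded interval. For each $\epsilon$, let $W$ be measurable with respect to a $\sigma$-field $\cF$, and let $\psi_\epsilon,\zeta_\epsilon$ be random functions on $\R$ such that
\begin{enumerate}
\item[(a)] $\psi_\epsilon(0)=0$ and $\sup_{s\ne0}|\psi_\epsilon(s)/s-1|=o_P(1)$;
\item[(b)] on each compact interval, the conditional law of $\zeta_\epsilon$ given $\cF$ converges weakly, in probability, to the law of $\zeta_H$;
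\item[(c)] $\sup_{j\in\mathbb Z}\E[\sup_{j\le s\le j+1}|\zeta_\epsilon(s)|^8\mid\cF]=O_P(1)$.
\end{enumerate}
Let $I_\epsilon$ be random intervals whose endpoints tend to $-\infty$ and $+\infty$ in probability, and put
\[
\cD_\epsilon(s)=\zeta_\epsilon(s)-\epsilon^{-1/2}\int\cR\big(\epsilon\psi_\epsilon(s+y)\big)H_\epsilon(dy).
\]
Then the suprema of $\cD_\epsilon$ over $I_\epsilon\cap(-\infty,-1]$ and $I_\epsilon\cap[-1,\infty)$ converge jointly in distribution to the suprema of $\cD_H$ over these two half-lines, which are finite.
\end{lemma}

The last two lemmas are the core of the argument. They give the mean and the fluctuations of one profiled objective function.

\begin{lemma}\label{mean}
Assume (A0)--(A3). For each $\kappa>0$, uniformly in $i$ and in $\|b\|,\|b+d\|\le Kr$,
\begin{align*}
\E[\Pi_i(b+d)-\Pi_i(b)]={}&-Tb\tr\Gamma_id-\tfrac T2d\tr\Gamma_id+T^{1/3}\mu_i\tr d\\
&+O\big(\|d\|\{T^\kappa+T\|b\|^2+T\|d\|^2\}+T^{-2}\big).
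\end{align*}
\end{lemma}

\begin{lemma}\label{inc}
Assume (A0)--(A3).
\begin{enumerate}
\item[(i)] For each $q\ge2$ and $\|b\|,\|b+d\|\le Kr$,
\[
\|\Pi_i(b+d)-\Pi_i(b)\|_q\le C\big(\sqrt{T\|d\|}+\log^3T\big).
\]
\item[(ii)] Let $\delta/r\to0$ and $T\delta/\log^6T\to\infty$. For fixed $z$, uniformly in $i$ and $\|b\|\le Kr$,
\[
(T\delta)^{-1}\,\E\big[(\Pi_i(b+\delta z)-\Pi_i(b))^2\big]=v_i\Sigma(G_i^z)+o(1).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{th2}}

We begin with this theorem because its proof needs only Lemmas~\ref{bes} and~\ref{zoom}, while Lemma~\ref{inc} uses \eqref{lip}.

\medskip\noindent\emph{Step 1: a pair of Brownian motions.} Take $\zeta_H$ independent of $W$ and, for $0<\epsilon\le1$, put
\[
W_\epsilon(t)=\int W(t+\epsilon y)H(dy)+\sqrt\epsilon\,\zeta_H(t/\epsilon).
\]
A direct calculation from \eqref{zeta} gives
\begin{equation}\label{vario}
\E(W_\epsilon(t)-W_\epsilon(t'))^2=|t-t'|,\qquad \E(W_\epsilon(t)-W(t'))^2=\int|t-t'+\epsilon y|\,H(dy).
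\end{equation}
Hence $W_\epsilon(t)-t^2$ has a unique maximizer $\hat t_\epsilon$, distributed as $\hat t$. Define
\[
D_\epsilon(H)=\epsilon^{-1/2}\big\{W_\epsilon(\hat t_\epsilon)-\hat t_\epsilon^{\,2}-\cC(\hat t)\big\},\qquad A_\epsilon(H)=(\hat t_\epsilon-\hat t)/\epsilon .
\]
For $t=\hat t+\epsilon s$ we have
\begin{equation}\label{gloc}
\frac{W_\epsilon(t)-t^2-\cC(\hat t)}{\sqrt\epsilon}=\zeta_H(\hat t/\epsilon+s)-\epsilon^{-1/2}\int\cR(\epsilon(s+y))H(dy)+O\big(\sqrt\epsilon(1+|t|)\big).
\end{equation}
Given $W$, the first term on the right is distributed as $\zeta_H$. Lemma~\ref{zoom} with $I_\epsilon=\{s:|t|\le\epsilon^{-1/4}\}$ shows that $D_\epsilon(H)\dto\sup\cD_H$ and that
\begin{equation}\label{move}
\liminf_{\epsilon\to0}\P(A_\epsilon(H)\le-1)\ge\P\Big(\sup_{s\le-1}\cD_H(s)>\sup_{s\ge-1}\cD_H(s)\Big).
\end{equation}
By \eqref{gloc} at $s=0$ and Lemma~\ref{bes}, the negative part of $D_\epsilon(H)$ is bounded in $L^4$. By \eqref{vario}, exchanging $W$ and $W_\epsilon$ has the same effect on the joint law of all differences as reflecting $H$. So the positive part is bounded in $L^4$ too. Therefore $\E D_\epsilon(H)^2\to\Sigma(H)<\infty$.

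\medskip\noindent\emph{Step 2: interpolation.} Given $H_0$ and $H_1$, let $H_\vartheta=(1-\vartheta)H_0+\vartheta H_1$ and $\Delta(s)=\int|s+y|(H_1-H_0)(dy)$. The function $\Delta$ is bounded and continuous. We claim that
\begin{equation}\label{interp}
\E D_\epsilon(H_1)^2-\E D_\epsilon(H_0)^2=\int_0^1\E\,\Delta\big(A_\epsilon(H_\vartheta)\big)\,d\vartheta .
\end{equation}
We smooth the maxima as in Chatterjee (2005). Restrict $t$ to the grid $\{j/N:|j|\le N^2\}$ and replace each maximum by $N^{-1}\log\sum_t\exp(N\,\cdot)$. Let $\Psi$ be the squared difference of the two smoothed maxima, as a function of the Gaussian vector formed by the values of $W_\epsilon$ and $W$ on the grid.

The function $\Psi$ is unchanged when a constant is added to all coordinates. Gaussian integration by parts therefore gives
\[
\frac{d}{d\vartheta}\E\Psi=-\frac14\sum_{j,k}\dot\varrho_{jk}\,\E\,\partial_j\partial_k\Psi ,
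\]
where $\varrho_{jk}$ is the variance of the difference of coordinates $j$ and $k$. By \eqref{vario}, $\varrho_{jk}$ is linear in $\vartheta$ and $\dot\varrho_{jk}=0$ when both coordinates belong to the same process. For the pair $W_\epsilon(t)$, $W(t')$ we have $\dot\varrho=\epsilon\Delta((t-t')/\epsilon)$. The corresponding mixed derivative of $\Psi$ is $-2\pi_\epsilon(t)\pi(t')$, where $\pi_\epsilon$ and $\pi$ are the probability weights given by the gradients of the two smoothed maxima. Hence
\[
\frac{d}{d\vartheta}\E\Psi=\epsilon\,\E\sum_{t,t'}\Delta\big((t-t')/\epsilon\big)\pi_\epsilon(t)\pi(t').
\]
As $N\to\infty$, the smoothed maxima converge in $L^2$ and the weights concentrate at the unique maximizers. Integrating over $\vartheta$ and using dominated convergence proves \eqref{interp}. Letting $\epsilon\to0$ gives \eqref{lip}.

\medskip\noindent\emph{Step 3: the strict inequalities.} Let $H$ not be a point mass. Then $\zeta_H(0)$ is a nondegenerate normal variable independent of $R$. So $\P(\cD_H(0)>0)>0$ and $\Sigma(H)>0$.

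The covariance \eqref{zeta} vanishes when $|s|$ exceeds the diameter of the support of $H$. For sufficiently negative $s_0$, the variable $\zeta_H(s_0)$ is thus independent of $R$ and $(\zeta_H(s))_{s\ge-1}$. As it is unbounded, the right side of \eqref{move} is positive for every $H$ that is not a point mass.

After a translation and a reflection we may assume that zero is a median of $H$ and that $\eta:=\int\min(1,y_+)H(dy)>0$. Take $H_1=H$ and let $H_0$ be the point mass at zero, for which $D_\epsilon(H_0)=0$. Then
\[
\Delta(s)\le\int|y|\,H(dy)-2\eta\one\{s\le-1\}.
\]
By \eqref{interp} and Fatou's lemma,
\[
\Sigma(H)\le\int|y|\,H(dy)-2\eta\int_0^1\liminf_{\epsilon\to0}\P\big(A_\epsilon(H_\vartheta)\le-1\big)\,d\vartheta .
\]
The last integrand is positive for every $\vartheta\in(0,1)$. Since a median minimizes $\int|y-c|H(dy)$, the proof is complete. \hfill$\Box$

\subsection{Proofs of Theorem~\ref{th1} and Corollary~\ref{cor}}

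\noindent\textbf{Proof of Theorem~\ref{th1}.} We may assume $\kappa<1/3$. By (A3) the eigenvalues of $\Gamma_i$ are bounded away from zero, so $B_n$ is bounded. Put $b^*=T^{-2/3}B_n$, $\delta=(nT)^{-1/3}$ and $\hat d=\widehat\beta-\beta_0-b^*$. Then $\hat d$ maximizes
\[
\frac1n\sum_i\{\Pi_i(b^*+d)-\Pi_i(b^*)\}=:Q(d)+n^{-1/2}\,\mathbb Q(d),
\]
where $Q(d)$ is the mean of the left side. The choice of $b^*$ cancels the linear terms in Lemma~\ref{mean}. Applying that lemma with $\kappa/6$ gives, for $\|d\|\le Kr$,
\begin{equation}\label{drift}
Q(d)=-\tfrac T2d\tr\bar\Gamma_nd+O\big(T^{\kappa/6}\|d\|+T\|d\|^3+T^{-2}\big).
\end{equation}

\medskip\noindent\emph{Step 1: modulus of continuity.} Let $\delta_0=T^{-1}\log^6T$ and $\delta_0\le\eta\le\rho\le Kr$. We show that
\begin{equation}\label{mod}
\E\sup_{\substack{\|d\|,\|d'\|\le\rho\\ \|d-d'\|\le\eta}}|\mathbb Q(d)-\mathbb Q(d')|\le C\big\{\sqrt T(\rho\eta)^{1/4}+\sqrt{\log(nT)}\,\log^6T\big\}.
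\end{equation}
By independence across $i$, the Marcinkiewicz--Zygmund inequality and Lemma~\ref{inc}(i),
\[
\|\mathbb Q(d)-\mathbb Q(d')\|_{4p}\le C\sqrt{T\max(\|d-d'\|,\delta_0)} .
\]
Chain along maximal $\eta_j$-separated subsets of the ball, where $\eta_j=2^{-j}\eta\ge\delta_0$. At level $j$ there are at most $C(\rho/\eta_j)^p$ links, each of length at most $C\eta_j$. The largest increment over these links has mean at most $C(\rho/\eta_j)^{1/4}\sqrt{T\eta_j}$. Summing over $j$ gives the first term of \eqref{mod}.

It remains to treat increments over distances at most $2\delta_0$. The value $\Pi_i(b)$ depends on $b$ only through the signs of the affine functions $U_{it}-U_{is}-(X_{it}-X_{is})\tr b$. Given the data, $(\Pi_i(b))_{i\le n}$ therefore takes at most $(CnT^2)^p$ values. By Lemma~\ref{loc}(ii) and $|\Pi_i|\le T$, the largest increment of $\Pi_i$ over such distances has $L^2$ norm at most $C\log^6T$. Symmetrization and the maximal inequality for finitely many Rademacher sums give the second term of \eqref{mod}.

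\medskip\noindent\emph{Step 2: the rate.} Let $\rho_n=\delta+T^{-1+\kappa/4}$. By \eqref{drift}, $Q(d)\le-cT\|d\|^2$ for $\rho_n\le\|d\|\le Kr$. Since $\rho_n\ge\delta$,
\[
\sqrt nT\rho_n^2\ge\sqrt{T\rho_n}\ge T^{\kappa/8},
\]
and also $\sqrt nT\rho_n^2\ge n^{1/6}$ when $n\ge T^3$. The logarithmic term in \eqref{mod} is thus $o(\sqrt nT\rho_n^2)$. The objective function is nonnegative at $\hat d$, so \eqref{mod} with $\eta=\rho$ and Markov's inequality give
\[
\P\big(2^j\rho_n<\|\hat d\|\le\min(2^{j+1}\rho_n,Kr)\big)\le C2^{-3j/2},\qquad j\ge0 .
\]
By Lemma~\ref{loc}(i), $\P(\|\hat d\|>Kr)$ is small for large $K$. Hence $\hat d=O_P(\rho_n)$, which proves (i).

\medskip\noindent\emph{Step 3: the limit.} Let $n\le T^{2-\kappa}$. Then $T\delta\ge T^{\kappa/3}$, so $\hat d=O_P(\delta)$. Also $\delta/r=n^{-1/3}\to0$ and $\sqrt nT\delta^2=\sqrt{T\delta}$. By \eqref{drift}, $\hat d/\delta$ maximizes a process that equals
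\[
\mathbb Q(\delta z)/\sqrt{T\delta}-\tfrac12z\tr\Gamma z+o(1),
\]
uniformly on compact sets.

By Lemma~\ref{mean}, the mean of $\Pi_i(b^*+\delta z)-\Pi_i(b^*+\delta z')$ is $O(T^{1/3}\delta+T\delta^2)=o(\sqrt{T\delta})$, uniformly in $i$. Lemma~\ref{inc}(ii) and (F) then give
\[
\operatorname{Var}\{\mathbb Q(\delta z)-\mathbb Q(\delta z')\}/(T\delta)\to\sigma^2(z-z').
\]
Covariances converge by polarization, and Lemma~\ref{inc}(i) with $q=4$ gives Lyapunov's condition. The bound \eqref{mod} gives asymptotic equicontinuity. Thus $\mathbb Q(\delta\,\cdot)/\sqrt{T\delta}$ converges weakly on compact sets to a continuous Gaussian process $\mathbb G$ with the stated covariance.

Fix $z\ne0$. By (A1)--(A3) the measures $G_i^z$ lie in a weakly compact set that contains no point mass. Theorem~\ref{th2} therefore implies $\sigma^2(z)>0$. Also $\sigma^2(cz)=|c|\sigma^2(z)$. By Lemmas 2.5 and 2.6 of Kim and Pollard (1990), $\mathbb G(z)-\frac12z\tr\Gamma z$ tends to $-\infty$ at infinity and has a unique maximizer. The argmax theorem (VW, Theorem 3.2.2) gives $\hat d/\delta\dto\cZ$. Since $\mathbb G(-\,\cdot)$ has the law of $\mathbb G$, the limit is symmetric.

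\medskip\noindent\emph{Step 4: the density.} We use a Cameron--Martin argument, as do Cattaneo, Cox, Jansson and Nagasawa (2025). By Schoenberg's theorem $e^{-\sigma^2}$ is a characteristic function, and by homogeneity it belongs to a symmetric $1$-stable law. Hence $\sigma^2(z)=\int|\omega\tr z|\,\nu(d\omega)$ for a finite measure $\nu$ on the unit sphere. The matrix $N_\nu=\int\omega\omega\tr\nu(d\omega)$ is nonsingular because $\sigma^2(z)>0$ for $z\neq0$.

We can therefore write $\mathbb G(z)$ as the integral of $\one\{u\le\omega\tr z\}-\one\{u\le0\}$ against a white noise with intensity $du\,\nu(d\omega)$. For $x\in\R^p$, shifting this noise by $\one\{|u|\le K\}\,\omega\tr N_\nu^{-1}\Gamma x$ adds $x\tr\Gamma z$ to $\mathbb G(z)$ on $\|z\|\le K$. The shift changes the law by $O(\|x\|)$ in total variation. By stationarity of the increments, the maximizer of $\mathbb G(z)+x\tr\Gamma z-\frac12z\tr\Gamma z$ is distributed as $\cZ+x$. As $K$ is arbitrary, the law of $\cZ+x$ converges to that of $\cZ$ in total variation when $x\to0$. Such a law is absolutely continuous. \hfill$\Box$

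\bigskip\noindent\textbf{Proof of Corollary~\ref{cor}.} The vector $B_n$ does not depend on the number of periods, so it cancels in \eqref{corr}. Theorem~\ref{th1}(i), applied to $\widehat\beta_{T_0}$ with $\kappa/6$, gives
\[
\widetilde\beta-\beta_0=(1+o(1))\big(\widehat\beta-\beta_0-T^{-2/3}B_n\big)+O_P\big((T_0/T)^{1/3}\delta+T^{-1+\kappa/6}(\log T)^{1/3}\big).
\]
The remainder is $o_P(\delta)$, which proves (i).

By \eqref{lip} the functions $z\mapsto v_i\Sigma(G_i^z)$ are uniformly Lipschitz. Every subsequence thus has a further subsequence along which (F) holds in all groups. By (i) and the last claim of Theorem~\ref{th1}, each $c\tr(\widetilde\beta^{(j)}-\beta_0)$ is positive, and also negative, with probability tending to $1/2$. The groups are independent, and (ii) follows. \hfill$\Box$

\section{Proofs of technical results}\label{app:B}

\subsection{Localization and Brownian approximation}

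\begin{proof}[Proof of Lemma~\ref{loc}]
(i) Let $\widetilde L(\theta)=L(\theta)-L(0)-T\{\bar L(\theta)-\bar L(0)\}$. For $\|\theta\|\le\rho$ the summands of $L(\theta)-L(0)$ form a VC-type class with envelope $\one\{|U|\le M\rho\}$. By Theorem 2.14.1 of VW,
\[
\E\sup_{\|\theta\|\le\rho}\widetilde L(\theta)^2\le CT\min(\rho,1),\qquad 0<\rho\le\infty .
\]
Put $\Xi=\sup_\theta\{|\widetilde L(\theta)|-\frac{c_0}2T\min(1,\|\theta\|^2)\}$. Split the range of $\min(1,\|\theta\|)$ at the points $2^jr$ and use $\E(\xi-x)_+\le\E\xi^2/x$. This gives
\[
\E\Xi\le C\sqrt{Tr}+C\sum_{j\ge1}\frac{T2^jr}{T4^jr^2}\le CTr^2 .
\]
By \eqref{growth},
\[
-\Xi-CT\|\theta\|^2\le L(\theta)-L(0)\le\Xi-\tfrac{c_0}2T\min(1,\|\theta\|^2).
\]
Summing the upper bound over $i$ at the estimator yields $\frac{c_0}2nT\min(1,\|\widehat\beta-\beta_0\|^2)\le\sum_i\Xi_i$, which is the first claim. For the second, compare the maximum of $L(\cdot,b)$ with $L(0,b)$.

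(ii) The sets being counted form a VC class of dimension bounded in terms of $p$. The first statement is then the Vapnik--Chervonenkis inequality for relative deviations (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). On $\Omega$ it gives
\[
|\widetilde L(\theta)|\le C\big(\sqrt{T\min(1,\|\theta\|)\log T}+\log T\big),
\]
so that $\Xi\le CTr^2(\log T)^{2/3}$. The bound on the maximizers follows as in (i). Finally, if $a$ maximizes $L(\cdot,b)$, then $\Pi(b)-\Pi(b')\le L(a,b)-L(a,b')$. This is at most the number of $U_t$ between $a+X_t\tr b$ and $a+X_t\tr b'$, which is at most $C(T\|b-b'\|+\log T)$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{kmt}]
Order the pairs $(S,\xi)$ lexicographically and write them as quantile transforms of uniform variables. The sets $\{S=\tau,\xi\le u\}$ and $\{S=\tau-1,\xi\le u\}$ then correspond to subintervals of $[0,1]$. By Koml\'os, Major and Tusn\'ady (1975), there is a Brownian bridge $\mathbb W(x)-x\mathbb W(1)$ whose multiple by $\sqrt T$ is uniformly within $C\log T+y$ of the centered counting process of the uniforms, except with probability $Ce^{-cy}$.

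Let $k_u$ be the summand of $\Lambda(u)$, as a function of the uniform variable. With probability at least $1-CT^{-q}$, uniformly in $|u|\le w$,
\[
\Lambda(u)=T\int_0^uh+\sqrt T\int k_u\,d\mathbb W-\sqrt T\,\mathbb W(1)\int_0^uh+O(\log T).
\]
The third term is $O(\sqrt Tw^2|\mathbb W(1)|)$ and can be absorbed in the remainder. Since $S^2=\tau(1-\tau)+(2\tau-1)S$, the Gaussian process $\int k_u\,d\mathbb W$ has independent increments and variance $|s(u)|$, where
\[
s(u)=\int_0^u\{\tau(1-\tau)f+(2\tau-1)h\},\qquad s'(u)=v+O(|u|).
\]
Put $\phi=Ts/\ell^2$ on $[-w,w]$, and extend it with slope $\phi'(0)$. Then $\sqrt T\int k_u\,d\mathbb W=\ell W(\phi(u))$ for a two-sided Brownian motion $W$. Both $-T\int_0^uh$ and $\ell\phi(u)^2$ equal $T\gamma u^2/2+O(Tw^3)$, and $Tw^3=\log^3T$. This proves the first claim.

The interval $\phi([-w,w])$ contains $[-c\log T,c\log T]$. The second claim thus follows from the first, Lemma~\ref{bes}(i), the bound $|\Lambda|\le T$, and the finiteness of all moments of $\cC(\hat t)$.
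\end{proof}

\begin{proof}[Proof of Lemma~\ref{bes}]
If $|\hat t|>x$, then $W(t)\ge x|t|$ for some $|t|\ge x$. Time inversion and the reflection principle give (i).

Let $\Phi\ge0$ be a measurable functional of paths on $[-1,1]$. We show that
\begin{equation}\label{dom}
\E\Phi(\cR)\le C\|\Phi(R)\|_8 .
\end{equation}
For an integer $k$ and a path on $[k-1,k+2]$, let $\Phi_k$ be $\Phi$ applied to the drop of the path from its maximum if that maximum lies in $[k,k+1]$, and zero otherwise.

For a Brownian path, given the location of the maximum, the drops on its two sides are independent Brownian meanders (Denisov, 1984). A meander of length $l$ has density $\sqrt{\pi l/2}/R(l)$ with respect to the Bessel process on $[0,l]$ (Imhof, 1984), and this density has second moment $\pi/2$. Under Wiener measure, therefore, $\E\Phi_k^4\le C\|\Phi(R)\|_8^4$.

The increments of $\cC$ on $[k-1,k+2]$ have a density with respect to Wiener measure whose second moment is at most $e^{C(1+k^2)}$. Two applications of the Cauchy--Schwarz inequality give
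\[
\E\big[\Phi(\cR)\one\{k\le\hat t<k+1\}\big]\le\P(k\le\hat t<k+1)^{1/2}\,e^{C(1+k^2)}\|\Phi(R)\|_8 .
\]
By (i) the right side is summable in $k$, which proves \eqref{dom}.

For $\epsilon\le1$, (ii) follows from \eqref{dom} and the scaling of $R$. For $1<\epsilon\le K$ it suffices that $\sup_{|s|\le K}\cR(s)$ has all moments, which follows from (i).

By \eqref{dom}, the law of $\cR$ on $[-1,1]$ has a density with respect to that of $R$. The density on $[-\eta,\eta]$ is its conditional expectation. As $\eta\to0$ this tends to one in $L^1$, by reverse martingale convergence and Blumenthal's zero--one law. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{zoom}]
Let $R_\epsilon(s)=\epsilon^{-1/2}\cR(\epsilon s)$. By Lemma~\ref{bes}(iii) and scaling, the laws of $R_\epsilon$ and $R$ on $|s|\le\eta/\epsilon$ are close in total variation for small $\eta$, uniformly in $\epsilon$. Together with (a) and (b), this shows that $\cD_\epsilon$ converges weakly to $\cD_H$ on compact sets, with $\zeta_H$ independent of $R$.

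It remains to exclude large $|s|$. Almost surely $R(s)/|s|^{1/3}\to\infty$ (Dvoretzky and Erd\H{o}s, 1951), which controls $R_\epsilon$ on $|s|\le\eta/\epsilon$. The maximum of $\cC$ is unique and $\cR$ grows quadratically, so $c_\eta:=\inf_{|t|\ge\eta}\cR(t)/|t|^{1/2}$ is almost surely positive. For $|s|\ge\eta/\epsilon$ we have $R_\epsilon(s)\ge c_\eta|s|^{1/2}$. Hence
\[
\lim_{N\to\infty}\limsup_{\epsilon\to0}\P\big(R_\epsilon(s)<|s|^{1/3}\text{ for some }|s|\ge N\big)=0 .
\]
By (c) and Markov's inequality, the conditional probability that $|\zeta_\epsilon(s)|>|s|^{1/4}$ for some $|s|\ge N$ is at most $O_P(1)\sum_{j\ge N-1}j^{-2}$. So for large $N$, with probability arbitrarily close to one, $\cD_\epsilon(s)\le-|s|^{1/3}/4$ for all $|s|\ge N$. The same holds for $\cD_H$, and the lemma follows.
\end{proof}

\subsection{The profiled objective function}

\begin{proof}[Proof of Lemma~\ref{mean}]
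We take expectations in \eqref{split}. The gradient of $\bar L(a(b),b)$ is
\[
\E[Xh(a(b)+X\tr b|X)]=-\Gamma b+O(\|b\|^2).
\]
This accounts for the terms involving $\Gamma$ and for the cubic remainder. It remains to show that
\begin{equation}\label{goal}
\E\max\Lambda_{b+d}-\E\max\Lambda_b=T^{1/3}\mu\tr d+O(T^\kappa\|d\|+T^{-2}).
\end{equation}

\medskip\noindent\emph{Step 1: passing to the uniform scale.} Let $\xi_t$ be i.i.d.\ uniform on $[-\frac12,\frac12]$. For a function $m:[-w,w]\to(\tau-1,\tau)$, give them independent marks $S_t\in\{\tau-1,\tau\}$ with $\E[S_t|\xi_t]=m(\xi_t)\one\{|\xi_t|\le w\}$. Define
\[
\mathcal M=\max_{|x|\le w}\sum_{t=1}^TS_t\big(\one\{\xi_t\le x\}-\one\{\xi_t\le0\}\big),\qquad \cE(m)=\E\mathcal M .
\]
Let $F_b(u)=\int_0^uf_b$ and $m_b=(h_b/f_b)\circ F_b^{-1}$. The maximum of $\Lambda_b$ over $F_b^{-1}([-w,w])$ depends only on the observations in that interval, and is unchanged when $F_b$ is applied to their positions. Its mean is therefore exactly $\cE(m_b)$. On the event $\Omega$ of Lemma~\ref{loc} it equals the global maximum. Hence
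\begin{equation}\label{unif}
\E\max\Lambda_b=\cE(m_b)+O(T^{-2}).
\end{equation}

\medskip\noindent\emph{Step 2: reduction to one parameter.} Write $m_b(x)=-x\,e_b(x)$. Near the origin, $e_b(x)$ is bounded away from zero and has bounded derivatives up to order two in $(x,b)$. Since $e_b(0)=-h_b'(0)/f_b(0)^2$,
\[
k:=\nabla_b\log e_b(0)\big|_{b=0}=-\E\Big[(X-g)\Big(\frac{h''}{\gamma}+\frac{2f'}{\bar f}\Big)\Big].
\]
On $[-w,w]$ the ratio $e_{b+d}/e_b$ thus lies between the two numbers $\vartheta_\pm=1+k\tr d\pm Cw\|d\|$. The variable $\mathcal M$ is nondecreasing in the marks to the right of zero and nonincreasing in those to the left. A monotone coupling of the marks gives
\begin{equation}\label{sand}
\cE(\vartheta_+m_b)\le\cE(m_{b+d})\le\cE(\vartheta_-m_b).
\end{equation}

\medskip\noindent\emph{Step 3: differentiating the approximation.} Put
\[
\ell_b=\big\{2T\tau^2(1-\tau)^2/e_b(0)\big\}^{1/3},\qquad J_T(\vartheta)=\cE(\vartheta m_b)/\ell_b .
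\]
Lemma~\ref{kmt} with $f=1$ and $h=\vartheta m_b$ shows that
\begin{equation}\label{real}
|J_T(\vartheta)-c_*\vartheta^{-1/3}|\le CT^{-1/3}\log^3T\qquad\text{for }\vartheta\in[\tfrac12,2],
\end{equation}
and that $\|\mathcal M\|_2\le C\ell_b$. With expectations taken at $\vartheta=1$, a change of measure gives
\[
J_T(\vartheta)=\E\Big[\frac{\mathcal M}{\ell_b}\prod_{t=1}^T\{1+(\vartheta-1)\chi_t\}\Big],\qquad
\chi_t=\frac{m_b(\xi_t)\{S_t-m_b(\xi_t)\}}{\operatorname{Var}(S_t|\xi_t)}\one\{|\xi_t|\le w\}.
\]
This is a polynomial in $\vartheta$. The $\chi_t$ are i.i.d.\ with mean zero and $\E\chi_t^2\le Cw^3$. For complex $\vartheta$, the squared modulus of the product has mean
\[
(1+|\vartheta-1|^2\E\chi_1^2)^T\le\exp(C|\vartheta-1|^2\log^3T).
\]
So $|J_T|\le C$ on the complex disc $|\vartheta-1|\le2\log^{-2}T$. By Cauchy's estimates, $|J_T^{(j)}|\le C_j\log^{2j}T$ on the disc of half that radius.

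For fixed $j$ and any smooth function $F$, polynomial interpolation at $1,1+\eta,\dots,1+j\eta$ gives
\[
|F'(1)|\le C_j\big(\eta^{-1}\sup|F|+\eta^{j}\sup|F^{(j+1)}|\big),
\]
with suprema over $[1,1+j\eta]$. Apply this to $F(\vartheta)=J_T(\vartheta)-c_*\vartheta^{-1/3}$ with $\eta=T^{-\kappa/2}$ and $j\ge1/\kappa$. By \eqref{real}, $J_T'(1)=-c_*/3+O(T^{-1/3+\kappa})$. Since $|\vartheta_\pm-1|\le C\|d\|\le Cr$ and $|J_T''|\le C\log^4T$,
\[
J_T(\vartheta_\pm)-J_T(1)=-\tfrac{c_*}3\,k\tr d+O(T^{-1/3+\kappa}\|d\|).
\]
Finally, $\ell_b=T^{1/3}(2v^2/\gamma)^{1/3}+O(1)$ and $\mu=-\frac{c_*}3(2v^2/\gamma)^{1/3}k$. Together with \eqref{unif} and \eqref{sand}, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{inc}]
Apply Lemma~\ref{kmt} to $(U_t^b,S_t)$, and write $v_b=\tau(1-\tau)f_b(0)$. Let $\cF$ be generated by these pairs and $W$, and let $u^*=\phi^{-1}(\hat t)$. By Lemma~\ref{bes}(i), $\|u^*\|_q\le Cr$.

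Given $\cF$, the $X_t$ are independent, and $X_t$ has the conditional law of $X$ given $(U^b,Y)=(U_t^b,Y_t)$. When $|U_t^b|\le w$, the density of this law with respect to the law of $X$ is proportional to $(1-\tau)f+h$ if $Y_t=1$, and to $\tau f-h$ if $Y_t=0$. Both functions are evaluated at $(U_t^b+a(b)+x\tr b\,|\,x)$. As $h(0|x)=0$, the conditional law is within
\begin{equation}\label{tv}
C(|U_t^b|+r)
\end{equation}
of $G$ in total variation. Define
\[
\cN(u)=\sum_tS_t\Big[\one\{U_t^b\le u+X_t\tr d\}-\int\one\{U_t^b\le u+x\tr d\}\,G(dx)\Big].
\]
Only indices with $|U_t^b-u|\le M\|d\|$ contribute to this sum, and
\[
L(a(b)+u,b+d)-L(a(b),b)=\cN(u)+\int\Lambda_b(u+x\tr d)\,G(dx).
\]
Let $\Omega'$ be the intersection of $\Omega$, the event in Lemma~\ref{kmt}, and $\{|u^*|\le w/2\}$. Its complement has probability at most $CT^{-q}$. On $\Omega'$ we have $\max\Lambda_b=\ell\,\cC(\hat t)+O(\log^3T)$. Therefore, uniformly in $|u|\le w/2$,
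\begin{equation}\label{key}
L(a(b)+u,b+d)-\Pi(b)=\cN(u)-\ell\int\cR\big(\phi(u+x\tr d)-\hat t\big)G(dx)+O(\log^3T).
\end{equation}

\medskip\noindent\emph{Proof of (i).} Taking $u=u^*$ in \eqref{key} gives, on $\Omega'$,
\[
\Pi(b)-\Pi(b+d)\le|\cN(u^*)|+\ell\sup_{|s|\le C\|d\|/r}\cR(s)+C\log^3T .
\]
By Lemma~\ref{bes}(ii), the middle term has $L^q$ norm at most $C\sqrt{T\|d\|}$.

The event that $|u^*|\le w/2$ and at most $N_0=C(T\|d\|+\log T)$ indices satisfy $|U_t^b-u^*|\le M\|d\|$ belongs to $\cF$ and contains $\Omega'$. On it, $\cN(u^*)$ is a sum of at most $N_0$ conditionally independent bounded terms. By \eqref{tv} each has conditional mean $O(|u^*|+r)$. Hence
\[
\|\cN(u^*)\one_{\Omega'}\|_q\le C(\sqrt{N_0}+N_0r)\le C(\sqrt{T\|d\|}+\log T),
\]
where we used $\|d\|\le2Kr$ and $Tr^3=1$. Outside $\Omega'$ we use $|\Pi|\le T$. This bounds the positive part of $\Pi(b)-\Pi(b+d)$. Exchanging $b$ and $b+d$ bounds the negative part.

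\medskip\noindent\emph{Proof of (ii).} It suffices to consider an arbitrary sequence of individuals and points $b$ along which $G^z$ converges weakly to some $H$. By \eqref{lip}, $\Sigma(G^z)\to\Sigma(H)$. Also $v_b/v\to1$, and (i) gives uniform integrability. So it is enough to prove that
\begin{equation}\label{weak}
\frac{\Pi(b+\delta z)-\Pi(b)}{\sqrt{Tv_b\delta}}\dto\sup_s\cD_H(s).
\end{equation}
We apply Lemma~\ref{zoom} with $d=\delta z$, $H_\epsilon=G^z$ and $\epsilon=\delta\phi'(0)$. Then $\epsilon\to0$ and $\ell\sqrt\epsilon=\sqrt{Tv_b\delta}$. Put
\[
\psi_\epsilon(s)=\frac{\phi(u^*+\delta s)-\hat t}{\epsilon},\qquad
I_\epsilon=\Big\{s:|u^*+\delta s|\le r\min\big(\tfrac12\log T,(r/\delta)^{1/4}\big)\Big\}.
\]
Condition (a) holds by Lemma~\ref{kmt}. The endpoints of $I_\epsilon$ diverge because $u^*=O_P(r)$. For $s\in I_\epsilon$ let
\[
\zeta_\epsilon(s)=\frac{\cN(u^*+\delta s)-\E[\cN(u^*+\delta s)|\cF]}{\sqrt{Tv_b\delta}},
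\]
and set $\zeta_\epsilon=0$ elsewhere. On $\Omega'$, by \eqref{tv}, the normalized conditional mean subtracted here is at most
\[
C\sqrt{T\delta}\;r\,(r/\delta)^{1/4}=C(\delta/r)^{1/4}\to0,
\]
uniformly on $I_\epsilon$. By Lemma~\ref{loc}(i), with probability tending to one the maximum defining $\Pi(b+d)$ is attained at $a(b)+u^*+\delta s$ for some $s\in I_\epsilon$. By \eqref{key} and $T\delta/\log^6T\to\infty$, the left side of \eqref{weak} therefore equals $\sup_{I_\epsilon}\cD_\epsilon+o_P(1)$.

It remains to check (b) and (c). Put $\xi_t=(U_t^b-u^*)/\delta$ and $y_t=X_t\tr z$. On $I_\epsilon$, $\zeta_\epsilon$ is the conditionally centered sum of the independent processes
\[
s\mapsto S_t\one\{\xi_t-y_t\le s\}/\sqrt{Tv_b\delta}.
\]
Let $\nu_T$ be the $\cF$-measurable measure with mass $S_t^2/(Tv_b\delta)$ at each $\xi_t$. By Lemma~\ref{loc}(ii), on $\Omega'$ we have $\nu_T(I)=|I|+o(1)$, uniformly over intervals $I$ of bounded length within bounded distance of $I_\epsilon$.

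In particular, at most $CT\delta$ centered terms are nonzero on any unit interval. After symmetrization and ordering by $\xi_t-y_t$, their supremum is a maximum of partial sums of independent symmetric bounded variables. L\'evy's and Khintchine's inequalities give (c).

Now let $s,s'$ range over a compact interval. By \eqref{tv}, the conditional covariance of $\zeta_\epsilon(s)$ and $\zeta_\epsilon(s')$ is
\[
\int\operatorname{Cov}_{y\sim G^z}\big(\one\{y+s\ge\xi\},\one\{y+s'\ge\xi\}\big)\,\nu_T(d\xi)+o_P(1).
\]
The integrand has bounded support and bounded variation, so $\nu_T$ may be replaced by Lebesgue measure. The covariance thus converges in probability to that in \eqref{zeta}. In the same way, the conditional second moments of the increments of the summands between $s$ and $s'$ add up to $|s-s'|+o_P(1)$, uniformly. The summands are uniformly $o(1)$. Each is a step function with a single jump, so the empirical covering numbers at radius $\eta$ are at most $1+C/\eta^2$. The functional central limit theorem for independent processes (VW, Theorem 2.11.1), applied conditionally on $\cF$, gives (b). Lemma~\ref{zoom} now yields \eqref{weak}.
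\end{proof}

\end{document}
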